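# On the Sensitivity of Minimal Spectral Factors with Zeroes and Poles in Prescribed Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baggio and Ferrante proved that a stochastically minimal spectral factor is essentially unique once the regions of its poles and zeroes are prescribed. We study how far this can be strengthened to a stability estimate in the supremum norm. Our densities are uniformly bounded and coercive, and have degree at most $2n$. Their poles and zeroes lie in a fixed compact set off the unit circle, which each region cuts into separated parts.

Suppose that the two regions coincide and are two-sided, i.e., they allow singularities on both sides of the circle. For matrices of size at least two, the best Lipschitz constant has exact order $\rho^{-2n}/\sqrt n$, where $\rho<1$ is an explicit function of a hyperbolic distance. For scalars, when the compact set is a finite union of disjoint discs, the tolerable perturbation instead follows a power law, whose exponent we determine.

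When the regions differ on the compact set, uniform stability for matrices requires a lower bound $\sigma>0$ on the $n$-th Hankel singular value. For size at least four and fixed small $\sigma$, we find the exponential growth rate whenever at least one region is two-sided. When exactly one is, we find the exact order $\rho^{-n}/(\sigma\sqrt n)$.

## I. Introduction and problem definition

Spectral factorization converts the second-order description of a signal into a dynamical model. Youla's classical construction [1] produces the outer factor. Acausal estimation and stochastic realization call for other factors, with poles and zeroes on either side of the stability boundary.

Baggio and Ferrante [2, Thm. 1] showed that, for any two unmixed-symplectic regions $\mathscr A_p,\mathscr A_z$, a real rational spectrum $\Phi$ has a factorization $\Phi=W^*W$ with the following properties: $W$ is analytic in $\mathscr A_p$, its right inverse is analytic in $\mathscr A_z$, and $\delta_M(W)=\frac12\delta_M(\Phi)$. In [3] they proved that such a $W$ is unique up to a constant orthogonal multiplier, and in [4] they parametrized all minimal factors.

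Since a density is rarely known exactly, one would like more: nearby densities should have nearby factors. For the outer factor this has been studied quantitatively. Degree-independent $H^2$ estimates are given in [5], and a lower bound logarithmic in the degree is given in [6]. For other minimal factorizations, [7] and [8] characterize stability under small perturbations of a fixed realization. To our knowledge, the dependence on the degree and on the regions has not been determined.

We now state the problem, allowing complex coefficients. Fix $\kappa\ge4$ and a nonempty compact subset $\mathscr K$ of the open unit disc $\mathbb D$. For $n\geq1$ and $\sigma\ge0$, let $\mathcal S_{n,\sigma}$ be the set of $r\times r$ rational matrices $\Phi=\Phi^*$ such that:

- $\kappa^{-1}I\le\Phi\le\kappa I$ on the unit circle $\mathbb T$;
- the poles and zeroes of $\Phi$ lie in $\mathscr K\cup\mathscr K^*$, where $\mathscr K^*=\{1/\bar z:z\in\mathscr K\}$;
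- $\delta_M(\Phi)\le2n$, and the $n$-th Hankel singular value of $\Phi$ is at least $\sigma$.

The *margin* $\sigma$ is a lower bound on the distance from $\Phi$ to densities of degree less than $2n$. The choice $\sigma=0$ imposes no margin.

A *region* $\mathscr A$ is a set containing exactly one of $z,1/\bar z$ for each $z\in\overline{\mathbb C}\setminus\mathbb T$. It cuts $\mathscr K$ into
$$K_1=\mathscr K\setminus\mathscr A,\qquad K_2=\mathscr K\cap\mathscr A,$$
and we assume throughout that both parts are compact. We call $\mathscr A$ *two-sided* if both are nonempty. In that case, with $d$ the hyperbolic distance between them, we put
$$\rho=\tanh(d/4),\qquad \lambda_N=\lambda_N(\mathscr A)=\rho^{-N}/\sqrt N .$$
Otherwise $\mathscr A$ is *one-sided*, and $\lambda_N=1$.

Given regions $\mathscr A_p,\mathscr A_z$, an $r\times r$ rational matrix $W$ is an *admissible factor* of $\Phi$ if $\Phi=W^*W$, $\delta_M(W)=\frac12\delta_M(\Phi)$, $W$ is analytic in $\mathscr A_p$, and $W^{-1}$ is analytic in $\mathscr A_z$. Set
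$$\Delta(W,V)=\min_{U\text{ constant unitary}}\|V-UW\|,\qquad \omega_{n,\sigma}(\varepsilon)=\sup\Delta(W,V).$$
The supremum is over admissible factors $W,V$ of densities $\Phi,\Psi\in\mathcal S_{n,\sigma}$ with $\|\Phi-\Psi\|\le\varepsilon$. Uniqueness is the statement $\omega_{n,\sigma}(0)=0$. Our aim is to determine $\omega_{n,\sigma}(\varepsilon)$ for $\varepsilon>0$.

The loss of accuracy can be severe. Let $r=2$ and $\mathscr K=\{1/2,3/5\}$, and allow the factor to have poles and zeroes at $1/2$ and $5/3$. Then $\rho=7-4\sqrt3$, and Theorem 3 gives a best Lipschitz constant of order $(97+56\sqrt3)^n/\sqrt n$. This is a factor of about $194$ per state.

Our main tool is a sharp bound for separating the poles of a function into two groups. Bounds for the whole principal part go back to Gonchar and Grigoryan [9], and the $\bar\partial$ approach to separation is classical, see [10]. Related Bézout estimates, with constants depending on the degrees, appear in [11]. The use of high powers of Blaschke products as extremal examples is borrowed from corona theory [12, Ch. VIII].

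**Paper structure.** Section II collects the tools. Section III states and proves the four main theorems. Section IV discusses what remains open.

**Notation.** We write $G^*(z)=\overline{G(1/\bar z)}^{\top}$ and $G^{-*}=(G^*)^{-1}$, and $\delta_M$ is the McMillan degree. The symbol $\|\cdot\|$ denotes the operator norm or, for a function, its supremum on $\mathbb T$. The $L^2(\mathbb T)$ norm is $\|\cdot\|_2$.

The space $H_+$ is the Hardy space of vector functions on $\mathbb D$, $H_-$ is its orthogonal complement, and $\Pi_\pm$ are the corresponding projections. The Hankel operator of $G$ is $\Gamma_G=\Pi_-G|_{H_+}$, with singular values $s_1\ge s_2\ge\cdots$.

We put $b_\alpha(z)=(z-\alpha)/(1-\bar\alpha z)$, and define the hyperbolic distance $h$ by $|b_\alpha(z)|=\tanh(h(z,\alpha)/2)$. The sum of the principal parts of $F$ at its poles in $K_i$ is $[F]_i$.

Positive constants $c,C,n_0,\sigma_0$ depend only on $\kappa$, $\mathscr K$ and the regions, unless stated otherwise. The symbol $\asymp$ means equality up to such constants. Note that $\lambda_N\ge c$ and $\lambda_{N+1}\asymp\lambda_N$.

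## II. Preliminary results

We use four standard facts about a rational matrix $G$ without poles on $\mathbb T$; see [13].

- **(H1)** The rank of $\Gamma_G$ is the total degree of the poles of $G$ in $\mathbb D$. Its range is *invariant*, meaning invariant under $y\mapsto\Pi_-(zy)$. The range splits into invariant subspaces, one for each pole, of dimension equal to the degree of that pole.
- **(H2)** $\|\Gamma_G\|=\min_{H\in H^\infty}\|G-H\|$. Hence $\|\Gamma_{xG}\|\le\|x\|\|\Gamma_G\|$ for scalar $x\in H^\infty$. The singular values of $\Gamma_G$ do not change if $G$ is transposed or composed with an automorphism of $\mathbb D$.
- **(H3)** $\|\Pi_-G\|\le2\sum_js_j(\Gamma_G)\le2\operatorname{rk}(\Gamma_G)\|\Gamma_G\|$.
- **(H4)** If $G$ is invertible on $\mathbb T$, the Fredholm index of $\Pi_+G|_{H_+}$ is minus the winding number of $\det G$.

**Remark 1.** The problem has two symmetries:
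$$\begin{aligned}
\text{(S1)}\quad&(\Phi,W,\mathscr A_p,\mathscr A_z)\mapsto(\Phi^\top,(W^*)^\top,\mathscr A_p^*,\mathscr A_z^*),\\
\text{(S2)}\quad&(\Phi,W,\mathscr A_p,\mathscr A_z)\mapsto(\Phi^{-1},W^{-*},\mathscr A_z^*,\mathscr A_p^*).
\end{aligned}$$
Reflecting a region does not change $\lambda_N$. The map (S1) preserves distances and margins, and (S2) changes them by bounded factors. For the margin, this follows from $\Gamma_\Phi T=-\Pi_-\Phi\,\Gamma_{\Phi^{-1}}$, where $T=\Pi_+\Phi^{-1}|_{H_+}\ge\kappa^{-1}I$.

**Definition 1.** For an admissible factor $W$, let $P_W$ and $Z_W$ be the scalar Blaschke products vanishing at the poles and at the zeroes of $W$ in $\mathbb D$, respectively, counted with their degrees. Let $\hat P_W$ and $\hat Z_W$ be the corresponding products for $W^*$.

Thus
$$P_WW,\quad\hat P_WW^*,\quad Z_WW^{-1},\quad\hat Z_WW^{-*}\ \in H^\infty,\tag{1}$$
and both $P_W\hat P_W$ and $Z_W\hat Z_W$ have degree $\delta_M(W)$. By minimality, the zeroes of these two products are exactly the poles and the zeroes of $\Phi$ in $\mathbb D$. Hence $P_W$ and $\hat P_W$ vanish only in the parts $K_1$ and $K_2$ cut by $\mathscr A_p$, respectively. The same holds for $Z_W,\hat Z_W$ and $\mathscr A_z$.

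**Lemma 1.** Let $W$ be an admissible factor of $\Phi\in\mathcal S_{n,\sigma}$, with $\sigma>0$.

1. $\ker\Gamma_\Phi\subseteq\ker\Gamma_W$, and $\|\Gamma_Wf\|_2\le C\sigma^{-1}\|\Gamma_\Phi f\|_2$ for $f\in H_+$.
2. $\Gamma_\Phi$ maps $\ker\Gamma_W$ onto the range of $\Gamma_{W^*}$.
3. The nonzero singular values of $\Gamma_W$ are at least $c\sigma$. If $W^{-1}\in H^\infty$, they are at least $c$.

*Proof.* Let $k=\operatorname{rk}\Gamma_W$, so that $\operatorname{rk}\Gamma_{W^*}=n-k$. We have
$$\Gamma_\Phi=\Pi_-W^*\Gamma_W+\Gamma_{W^*}\Pi_+W .\tag{2}$$
On $\ker\Gamma_W$, therefore, $\Gamma_\Phi$ takes values in the range of $\Gamma_{W^*}$. The restriction of a rank-$n$ operator to a subspace of codimension $k$ has rank at least $n-k$, with equality only if the subspace contains the kernel. This proves 2) and the inclusion in 1). The inequality in 1) follows by projecting $f$ onto $(\ker\Gamma_\Phi)^\perp$.

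For $k\geq1$, (2) gives $\sigma\le s_n(\Gamma_\Phi)\le\|W\|s_k(\Gamma_W)$. If $W^{-1}\in H^\infty$, then $f-W^{-1}\Gamma_Wf=W^{-1}\Pi_+Wf$ lies in $\ker\Gamma_W$. The distance from $f$ to that kernel is thus at most $\sqrt\kappa\,\|\Gamma_Wf\|_2$. ∎

The next lemma is the source of the quantity $\lambda_N$.

**Lemma 2.** Let $\mathscr A$ be two-sided. Let $B$ be a Blaschke product of degree at most $N$ with zeroes in $\mathscr K$, and let $F$ be a matrix function with $BF\in H^\infty$. Then
$$\|[F]_1\|\le C\lambda_N\|F\|.$$

*Proof.* By adding zeroes, we may assume $\deg B=N$. For $0<t<t'<d$, let $\chi(z)$ be the function of $h(z,K_1)$ that equals $1$ up to $t$, vanishes from $t'$ on, and is linear in between. The Cauchy–Pompeiu formula gives
$$[F]_1(\zeta)=\frac1\pi\iint\frac{F(z)\,\bar\partial\chi(z)}{z-\zeta}\,dA(z),\qquad\zeta\in\mathbb T.$$
The shell $S=\{t\le h(z,K_1)\le t'\}$ lies in a fixed compact subset of $\mathbb D$. Since $\|F(z)\|\le\|F\|/|B(z)|$, we get
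$$\|[F]_1\|\le\frac{C\|F\|}{t'-t}\iint_S\frac{dA}{|B|}.\tag{3}$$
On $S$, the distance to $K_1$ is at least $t$ and the distance to $K_2$ is at least $d-t'$. Put $\gamma(x)=-\log\tanh(x/2)$, so that $\gamma'<0$ and $\gamma(d/2)=-\log\rho$. Let $k$ be the number of zeroes of $B$ in $K_1$.

If $k\ge3N/4$, take $t=d/2+\eta$ and $t'=d/2+2\eta$, with $\eta>0$ small and fixed. On $S$,
$$-\tfrac1N\log|B|\le\tfrac34\gamma(d/2+\eta)+\tfrac14\gamma(d/2-2\eta)\le\gamma(d/2)-c,$$
and (3) gives the claim. If $k\le N/4$, the same estimate holds with $t=d/2-2\eta$ and $t'=d/2-\eta$.

In the remaining case, take $t=d/2$ and $t'=d/2+d/(4N)$. Every factor of $B$ then satisfies $|b_\alpha|^{-1}\le\rho^{-1}e^{C/N}$ on $S$. Counting multiplicities, form $M\ge N/4$ disjoint pairs of zeroes $(\alpha_j,\alpha_j')\in K_1\times K_2$, and put
$$e_j(z)=\max\{h(z,\alpha_j),h(z,\alpha_j')\}-d/2\ge0.$$
By compactness, $\gamma(d/2+e_j)\le\gamma(d/2)-ce_j$ on $S$. Convexity of the exponential now gives, on $S$,
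$$|B|^{-1}\le C\rho^{-N}e^{-c\sum_je_j}\le C\rho^{-N}\frac1M\sum_je^{-cMe_j}.\tag{4}$$

We claim that $\{e_j\le s\}$ has area at most $Cs^{3/2}$. Apply an automorphism that moves $\alpha_j,\alpha_j'$ to opposite points of the real axis. By compactness, it distorts areas by a bounded factor. The set becomes the intersection of two Euclidean discs of radius less than one, contained in $\{\operatorname{Re}z\le s/2\}$ and $\{\operatorname{Re}z\ge-s/2\}$ respectively. It thus lies in a circular segment of depth at most $s$, whose area is at most $2s\sqrt{2s}$. This proves the claim.

Consequently $\iint e^{-cMe_j}dA\le CM^{-3/2}$. By (3) and (4), $\|[F]_1\|\le CN\rho^{-N}N^{-3/2}\|F\|$. ∎

**Remark 2.** Let $B_1,B_2$ be Blaschke products with zeroes in $K_1,K_2$ respectively, and total degree at most $N$. Then there are $x_1,x_2\in H^\infty$ with
$$x_1B_1+x_2B_2=1,\qquad\|x_1\|,\|x_2\|\le C\lambda_N.\tag{5}$$
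For a two-sided region, take $F=1/(B_1B_2)$, $x_2=B_1[F]_1$ and $x_1=B_2(F-[F]_1)$. For a one-sided region, one of the $B_i$ is constant and (5) is trivial.

**Lemma 3.** Let $Y_1,Y_2\subset H_-$ be finite-dimensional invariant spaces of rational functions, with poles in $K_1,K_2$ respectively. Suppose that all $y$ in some $w$-dimensional subspace of $Y_1$, $w\geq1$, lie within $\eta\|y\|_2$ of $Y_2$. If $\dim Y_1+\dim Y_2-w\le N$, then $\eta\lambda_N\ge c$.

*Proof.* Choose an invariant subspace $Y_1'\subseteq Y_1$ of codimension $w-1$. It contains some $y\ne0$ with $\|y-y_2\|_2\le\eta\|y\|_2$ for a suitable $y_2\in Y_2$. By the Cayley–Hamilton theorem, there are Blaschke products $B_i$ with zeroes in $K_i$, of total degree at most $N+1$, such that $B_1Y_1'\subset H_+$ and $B_2Y_2\subset H_+$. By (5),
$$y=\Pi_-\big(x_2B_2(y-y_2)\big).$$
Hence $1\le C\lambda_{N+1}\eta$. ∎

Lemma 2 is sharp, as the following function shows.

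**Lemma 4.** Let $K_1=\{-\rho\}$ and $K_2=\{\rho\}$. Put
$$G_m=\lambda_{2m}^{-1}(b_{-\rho}b_\rho)^{-m},\qquad g_1=[G_m]_1,\qquad g_2=G_m-g_1.$$
Then $\|G_m\|=1/\lambda_{2m}$ and $\|g_1\|,\|g_2\|\le C$. For all large $m$, $\|g_1\|_2\ge c$.

*Proof.* The upper bounds follow from Lemma 2. Integrate $(b_{-\rho}b_\rho)^{-m}$ around the left half of $\mathbb D$. The semicircle contributes at most $\pi$ in modulus. At $z=iy$ the integrand is $(-1)^m(1+\rho^2y^2)^m/(\rho^2+y^2)^m$, which has constant sign. So the diameter contributes, in modulus, at least
$$\int_{-1}^1(\rho^2+y^2)^{-m}dy\ge\rho^{-2m}\int_{-1}^1e^{-my^2/\rho^2}dy\ge c\lambda_{2m}.$$
For large $m$, the residue of $G_m$ at $-\rho$ thus has modulus at least $c$. This residue is a Fourier coefficient of $g_1$. ∎

The last lemma reduces the problem to estimating principal parts.

**Lemma 5.** Let $W,V$ be admissible factors of $\Phi,\Psi\in\mathcal S_{n,0}$, with $\|\Phi-\Psi\|\le\varepsilon$. Put $R=VW^{-1}$. Then
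$$\|R-R^{-*}\|\le\kappa\varepsilon,\tag{6}$$
$$\Delta(W,V)\le C\big(\|\Pi_-R\|+\|\Pi_-R^{-1}\|+n\varepsilon\big).\tag{7}$$

*Proof.* The identity $R-R^{-*}=V^{-*}(\Psi-\Phi)W^{-1}$ gives (6). Since $R^*-R^{-1}$ has degree at most $4n$, (H3) gives $\|\Pi_-R^*\|\le\|\Pi_-R^{-1}\|+Cn\varepsilon$.

The function $R-\Pi_-R-(\Pi_-R^*)^*$ is constant, so $\|R-R(1)\|$ is bounded by the right side of (7). By (6), $R(1)$ is within $C\varepsilon$ of its unitary polar factor $U$. Finally, $V-UW=(R-U)W$. ∎

## III. The main theorems

Write $\lambda^p=\lambda_n(\mathscr A_p)$, $\lambda^z=\lambda_n(\mathscr A_z)$ and $\Lambda=\max\{\lambda^p,\lambda^z\}$. The estimates below hold for all $\varepsilon>0$.

**Theorem 1 (General regions).**

1. For all $r,n\ge1$ and $0<\sigma\le1$,
$$\omega_{n,\sigma}(\varepsilon)\le Cn\,\min\Big\{\frac{\lambda^p\lambda^z}{\sigma},\frac{\Lambda}{\sigma^2}\Big\}\,\varepsilon .$$
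2. If at least one region is two-sided, $r\ge4$, $n\ge n_0$ and $0<\sigma\le\sigma_0$, then $\omega_{n,\sigma}(\varepsilon)\ge c\min\{\sigma,\Lambda\varepsilon\}$.
3. If $\mathscr A_p\cap\mathscr K\ne\mathscr A_z\cap\mathscr K$, $r\ge2$ and $0<\sigma\le\sigma_0$, then $\omega_{n,\sigma}(\varepsilon)\ge c\min\{1,\varepsilon/\sigma\}$. In particular, $\omega_{n,0}(\varepsilon)\ge c$.

Under the hypotheses of 2), the best Lipschitz constant lies between $c\Lambda$ and $Cn\Lambda/\sigma^2$. This determines its exponential growth rate for fixed $\sigma$. Under those of 3), it has order $1/\sigma$ for fixed $n$. Letting $\varepsilon\to0$ in 1) recovers the theorem of [3] for bounded coercive densities.

In two situations the whole modulus can be found. The first includes the backward filtering configuration mentioned in [3], where $\mathscr A_z=\mathbb D$, provided that $\mathscr A_p$ is two-sided.

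**Theorem 2 (One two-sided region).** If exactly one region is two-sided, $r\ge4$, $n\ge n_0$ and $0<\sigma\le\sigma_0$, then
$$\omega_{n,\sigma}(\varepsilon)\asymp\min\Big\{1,\frac{\varepsilon}{\sigma\sqrt n\,\rho^{n}}\Big\}.$$

**Theorem 3 (Equal regions).** If $\mathscr A_p=\mathscr A_z$ is two-sided, $r\ge2$ and $n\ge n_0$, then
$$\omega_{n,0}(\varepsilon)\asymp\min\Big\{1,\frac{\varepsilon}{\sqrt n\,\rho^{2n}}\Big\}.$$

*Proof of Theorems 1–3.* The argument has four steps.

- i) We show that nearby densities assign equally many poles, and equally many zeroes, to each part of $\mathscr K$.
- ii) We bound $\Gamma_R$, where $R=VW^{-1}$, by means of Bézout identities. This proves Theorem 1, part 1).
- iii) We apply Lemma 2 directly to obtain the upper bounds in Theorems 2 and 3.
- iv) We construct triangular examples for all the lower bounds.

In steps i)–iii), $W,V,\Phi,\Psi,R$ are as in Lemma 5. We always have $\Delta(W,V)\le2\sqrt\kappa$.

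**Step i).** Let $\Phi,\Psi\in\mathcal S_{n,\sigma}$ with $0<\sigma\le1$, and suppose that $w=\deg P_V-\deg P_W>0$. Use the partition of $\mathscr K$ given by $\mathscr A_p$. Let $Y_1$ be the part of the range of $\Gamma_\Psi$ with poles in $K_1$. Let $Y_2$ be the part of the range of $\Gamma_\Phi$ with poles in $K_2$. By (H1), their dimensions are $\deg P_V$ and $n-\deg P_W$.

Each $y\in Y_1$ equals $\Gamma_\Psi f$ for a unique $f\perp\ker\Gamma_\Psi$, and $\|y-\Gamma_\Phi f\|_2\le(\varepsilon/\sigma)\|y\|_2$. The requirement $\Gamma_\Phi f\in Y_2$ imposes at most $\deg P_W$ linear conditions on $y$. It therefore holds on a subspace of dimension $w$, and Lemma 3 gives $\lambda^p\varepsilon/\sigma\ge c$.

The same argument applies with $V$ and $W$ exchanged and, by (S2), to the zeroes. If $\Lambda\varepsilon/\sigma\ge c$, the upper bounds in Theorems 1 and 2 are trivial. For these theorems we may therefore assume
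$$\deg(P_V\hat P_W)=\deg(Z_W\hat Z_V)=n .$$
By (5), there are $x_i,y_i\in H^\infty$ with
$$x_1P_V+x_2\hat P_W=1,\quad y_1Z_W+y_2\hat Z_V=1,\quad\|x_i\|\le C\lambda^p,\quad\|y_i\|\le C\lambda^z.\tag{8}$$

**Step ii).** Lemma 1, applied to $V$, shows that
$$\|\Gamma_Vf\|_2\le C(\varepsilon/\sigma)\|f\|_2\qquad\text{for }f\in\ker\Gamma_\Phi.\tag{9}$$
We claim that
$$\|\Gamma_{BR}\|\le C\varepsilon/\sigma\qquad\text{for }B=P_VZ_W,\ \ \hat P_W\hat Z_V,\ \ \hat P_WZ_W,\ \ P_V\hat Z_V.\tag{10}$$

- For the first product, $BR\in H^\infty$ by (1).
- For the second, $BR^{-*}\in H^\infty$ by (1), and (6) applies.
- For the third, let $g\in H_+$ and $f=BW^{-1}g$. By (1), both $f$ and $\Phi f=BW^*g$ lie in $H_+$. Since $\Gamma_{BR}g=\Gamma_Vf$, (9) applies.
- For the fourth, apply the third case with $(W,V)$ replaced by $((V^*)^\top,(W^*)^\top)$. This replaces $\hat P_WZ_W$ by $P_V\hat Z_V$ and $R$ by $(R^{-*})^\top$. Now use (H2) and (6).

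Multiplying the two identities in (8) expresses $1$ as a combination of these four products, with $H^\infty$ coefficients of norm at most $C\lambda^p\lambda^z$. Hence
$$\|\Gamma_R\|\le C\lambda^p\lambda^z\varepsilon/\sigma.\tag{11}$$

For the second estimate, let $p\in\ker\Gamma_W$. By (1), $x_2\hat P_Wp\in\ker\Gamma_\Phi$ and $x_1P_Vp\in\ker\Gamma_V$. So (8) and (9) give the first inequality below. The second follows by (S2), for $q\in\ker\Gamma_{W^{-*}}$:
$$\|\Gamma_Vp\|_2\le C\lambda^p\frac\varepsilon\sigma\|p\|_2,\qquad\|\Gamma_{V^{-*}}q\|_2\le C\lambda^z\frac\varepsilon\sigma\|q\|_2.\tag{12}$$

Now take $g\in H_+$. Parts 1) and 2) of Lemma 1, applied to $(\Phi^{-1},W^{-*})$, provide $q\in\ker\Gamma_{W^{-*}}$ with $q\perp\ker\Gamma_{\Phi^{-1}}$ and $\Gamma_{\Phi^{-1}}q=\Gamma_{W^{-1}}g$. Put $p=W^{-1}g-\Phi^{-1}q$. Then $p\in H_+$ and $Wp=g-W^{-*}q\in H_+$. Both $p$ and $q$ have norm at most $C\|g\|_2/\sigma$. Since
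$$Rg=Vp+V^{-*}q+V(\Phi^{-1}-\Psi^{-1})q,$$
(12) yields
$$\|\Gamma_R\|\le C\Lambda\varepsilon/\sigma^2.\tag{13}$$

Exchanging $V$ and $W$ gives (11) and (13) for $R^{-1}$. As $\delta_M(R)\le2n$, (H3) and (7) prove Theorem 1, part 1).

**Step iii).** For Theorem 2, the symmetries let us assume that $\mathscr A_p$ is two-sided and $\mathscr K\subset\mathscr A_z$. Then $W^{-1},V^{-1}\in H^\infty$, and $Z_W=1$. By (10) and (H2), there is $H\in H^\infty$ such that $F=R-H/\hat P_W$ has norm at most $C\varepsilon/\sigma$. Moreover $P_V\hat P_WF\in H^\infty$ and $[F]_1=\Pi_-R$. Lemma 2 gives
$$\|\Pi_-R\|\le C\lambda_n\varepsilon/\sigma,$$
and likewise for $R^{-1}$. Since $n\le C\lambda_n$, (7) gives the upper bound.

For Theorem 3, no margin is available and step i) must be replaced. Put $B_1=P_VZ_W$ and $B_2=\hat P_W\hat Z_V$. The zeroes of $B_i$ lie in $K_i$, and $B_1R,\,B_2R^{-*}\in H^\infty$. The winding number of $\det R$ is
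$$w=\deg Z_V-\deg P_V-\deg Z_W+\deg P_W,$$
so that $\deg(B_1B_2)\le2n-w$.

Suppose $w\ne0$. Exchanging $V$ and $W$ if necessary, we may assume $w<0$. By (H4), the $f\in H_+$ with $Rf\in H_-$ form a space of dimension at least $|w|$. For such $f$, (6) shows that $y=Rf=\Gamma_Rf$ lies within $C\varepsilon\|y\|_2$ of $\Gamma_{R^{-*}}f$. The ranges of $\Gamma_R$ and $\Gamma_{R^{-*}}$ have dimensions at most $\deg B_1$ and $\deg B_2$. Lemma 3 gives $\lambda_{2n}\varepsilon\ge c$, and the upper bound is trivial.

If $w=0$, apply Lemma 2 to $F=R-R^{-*}$, for which $[F]_1=\Pi_-R$. This gives $\|\Pi_-R\|\le C\lambda_{2n}\varepsilon$, and likewise for $R^{-1}$. Again (7) gives the upper bound.

**Step iv).** Each example uses at most two points of $\mathscr K$. Composition with a disc automorphism preserves supremum norms, degrees and margins, so we may move these points to the real axis. For a two-sided region we take a closest pair in $K_1\times K_2$ and move it to $(-\rho,\rho)$. The densities below are then real, so admissible factors exist by the theorem of [2] quoted in Section I. For larger $r$, the same arguments apply after adding an identity block.

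For a rational matrix $X$ with $\|X\|\le1$ and all poles in $\mathscr K$, put
$$L_X=\begin{bmatrix}I&X\\0&I\end{bmatrix},\qquad\Phi_X=L_X^*L_X .$$
Then $\frac14I\le\Phi_X\le4I$ on $\mathbb T$. The poles and zeroes of $\Phi_X$ lie among the poles of $X$ and their reflections. Since $L_X^*,L_X^{-*}\in H^\infty$, we have $\Gamma_{L_X}=\Pi_-L_X^{-*}\Gamma_{\Phi_X}$. It follows that
$$\delta_M(\Phi_X)=2\delta_M(X),\qquad s_n(\Gamma_{\Phi_X})\ge\tfrac12s_n(\Gamma_X).\tag{14}$$
Also $\|\Phi_X-\Phi_{X'}\|\le4\|X-X'\|$.

*Lower bound in Theorem 3.* Use Lemma 4 with $m=n$. Take $X=tg_1$ and $X'=-tg_2$, with $0<t\le c$. The two densities belong to $\mathcal S_{n,0}$ and differ by at most $4t/\lambda_{2n}$.

The factor $W=L_X$ is admissible. An admissible factor $V$ of $\Phi_{X'}$ can have a pole only at $1/\rho$, so $V\in H^\infty$. By (H2),
$$\Delta(W,V)\ge\|\Gamma_W\|\ge t\|g_1\|_2\ge ct.$$
Choose $t=c\min\{1,\lambda_{2n}\varepsilon\}$.

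*Lower bounds in Theorem 1, part 2), and Theorem 2.* By the symmetries, we may assume that $\mathscr A_p$ is two-sided and $\Lambda=\lambda^p$. For Theorem 2 we may also assume $\mathscr K\subset\mathscr A_z$. Let $m=\lfloor n/2\rfloor$ and
$$X_t=4\sigma\begin{bmatrix}b_{-\rho}^{\,m-n}&tG_m\\0&b_\rho^{-m}\end{bmatrix},\qquad0\le t\le1 .$$
At $-\rho$ only the first row has a pole, of order at most $n-m$. At $\rho$ only the second column has a pole, of order at most $m$. Thus $\delta_M(X_t)\le n$.

For large $n$ we have $\|G_m\|\le\frac12$, so $\|X_t\|\le6\sigma\le1$. Since $\Gamma_{X_0}$ has $n$ singular values equal to $4\sigma$, also $s_n(\Gamma_{X_t})\ge2\sigma$. By (14),
$$\Phi_t:=\Phi_{X_t}\in\mathcal S_{n,\sigma},\qquad\|\Phi_t-\Phi_0\|\le C\sigma t/\lambda_n .$$

Let $W_t$ be an admissible factor of $\Phi_t$. Its only pole in $\mathbb D$ is $-\rho$. We claim that $f\in H_+$ lies in $\ker\Gamma_{W_t}$ if and only if $\Phi_tf$, or equivalently $L_{X_t}f$, is analytic at $-\rho$. Necessity holds because $W_t^*$ is analytic there. Conversely, if $\Phi_tf$ is analytic at $-\rho$, then $b_\rho^nf\in\ker\Gamma_{\Phi_t}\subseteq\ker\Gamma_{W_t}$, so $W_tf$ is analytic there too.

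In particular, the constant unit vector $e_4$ lies in $\ker\Gamma_{W_0}$. On the other hand, every $f\in\ker\Gamma_{W_t}$ satisfies $b_{-\rho}^{\,m-n}f_3+tg_1f_4\in H_+$. Hence
$$tg_1=-\Pi_-\big(b_{-\rho}^{\,m-n}f_3+tg_1(f_4-1)\big),$$
and Lemma 4 gives $\|f-e_4\|_2\ge ct$. By Lemma 1, part 3),
$$\Delta(W_0,W_t)\ge\|\Gamma_{W_t}e_4\|_2\ge c\sigma t .$$
If $\mathscr K\subset\mathscr A_z$, then $W_t^{-1}\in H^\infty$ and the bound improves to $ct$. Choose $t=\min\{1,c\lambda_n\varepsilon/\sigma\}$.

*Lower bound in Theorem 1, part 3).* By (S1) and an automorphism, we may assume that $0\in\mathscr K$ and $0\in\mathscr A_z\setminus\mathscr A_p$. Take $X=2\sigma z^{-n}$ and an admissible factor $W$ of $\Phi=\Phi_X\in\mathcal S_{n,\sigma}$. Then $W^*,W^{-1}\in H^\infty$, and
$$\ker\Gamma_W=\ker\Gamma_\Phi=H^2\oplus z^nH^2 .$$
Let $O$ be the rotation of $\mathbb R^2$ by an angle $t\in[0,1]$. Then $WO$ is an admissible factor of $O^\top\Phi O\in\mathcal S_{n,\sigma}$, and
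$$\|O^\top\Phi O-\Phi\|\le2t\|\Phi-I\|\le C\sigma t.$$
The vector $e_1$ lies in $\ker\Gamma_W$, while $Oe_1$ is at distance $\sin t$ from it. By Lemma 1, part 3), $\Delta(W,WO)\ge\|\Gamma_WOe_1\|_2\ge ct$. Choose $t=\min\{1,c\varepsilon/\sigma\}$. The assertion about $\omega_{n,0}$ follows by letting $\sigma\to0$. ∎

**Remark 3.** If the chosen points of $\mathscr K$ are real, the automorphism can be taken real. The examples then have real coefficients, as in [3].

It is observed in [3] that uniqueness is easy for scalars and delicate for matrices, where a pole and a zero can share a location. All the examples above have this feature. We now show that the scalar problem is quantitatively different.

**Definition 2.** Let $\mathscr K$ be a finite union of disjoint closed discs of positive radii, and let $\mathscr A$ be two-sided. Let $u$ be the continuous function on $\overline{\mathbb D}$ that equals $1$ on $\mathscr K$, vanishes on $\mathbb T$, and is harmonic elsewhere. Define
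$$\theta=\sup\{t:\text{some component of }\{u>t\}\text{ meets both }K_1\text{ and }K_2\},\qquad\beta=\frac\theta{1-\theta}.$$
Since $0<u<1$ in $\mathbb D\setminus\mathscr K$, we have $0<\theta<1$.

**Theorem 4 (Scalar densities).** Let $r=1$ and $\mathscr A_p=\mathscr A_z=\mathscr A$, with $\mathscr K$ and $\mathscr A$ as in Definition 2.

1. For each $t\in(\theta,1)$, $\ \omega_{n,0}(\varepsilon)\le C_t\,n^t\varepsilon^{1-t}$. Hence $\omega_{n,0}(n^{-a})\to0$ if $a>\beta$.
2. If $a<\beta$, then $\omega_{n,0}(n^{-a})\ge c$ for all sufficiently large $n$.

*Proof.* Intermediate constants may depend on the auxiliary parameters $t,\delta$.

1) We may assume $\varepsilon\le1/(2\kappa)$. Choose $\theta<t_1<t_2<t$ and put $\delta=t-t_2$. Let $R=V/W$, $Q=\Psi/\Phi=RR^*$ and $\varphi=Q'/Q$. The function $Q$ has at most $8n$ poles and zeroes, so $|\varphi|\le Cn$ on any fixed compact subset of $\mathbb C\setminus(\mathscr K\cup\mathscr K^*)$.

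On $\mathbb T$ we have $|Q-1|\le\kappa\varepsilon\le\frac12$. Thus $\log Q$ is single-valued and $O(n)$ on a fixed annulus around $\mathbb T$, and is $O(\varepsilon)$ on $\mathbb T$. The three circles theorem and Cauchy's estimate give $|\varphi|\le Cn(\varepsilon/n)^{1-\delta}$ on $\mathbb T$. Therefore the inequality
$$\log\frac{|\varphi|}{Cn}\le(1-\delta-u)\log\frac\varepsilon n$$
holds on the boundary of $\{u<1-\delta\}$. By subharmonicity it also holds inside. In particular, $|\varphi|\le C\eta$ on $\{u<t_2\}$, where $\eta=n^t\varepsilon^{1-t}$.

No component of $\{u>t_1\}$ meets both $K_1$ and $K_2$. So for each $i$ there is a fixed cycle in $\{t_1<u<t_2\}$ with winding number one on $K_i$ and zero on the other part. Cauchy's formula gives $\|[\varphi]_i\|\le C\eta$.

Inside $\mathbb D$, the poles and zeroes of $R$ lie in $K_1$, and those of $R^*$ lie in $K_2$. Hence the Fourier terms of $zR'/R$ with index at most $0$ sum to $z[\varphi]_1$, and those with index at least $0$ sum to $-(z[\varphi]_2)^*$. It follows that $|R'|\le C\eta$ on $\mathbb T$. Since $\big||R(1)|-1\big|\le\kappa\varepsilon$, we conclude that $\Delta(W,V)\le C\eta$.

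2) Fix $0<\delta<t<\theta$. We first construct a Blaschke product $B$ and a number $A>0$. The zeroes of $B$ will be interior to $\mathscr K$, with at least one in each disc, and $v=-A^{-1}\log|B|$ will satisfy
$$|v-1|\le\delta\ \text{ on }\partial\mathscr K,\qquad v\ge u-\delta\ \text{ in }\mathbb D.\tag{15}$$
Shrink the discs so slightly that the corresponding function $\tilde u$ is at least $1-\delta/2$ on $\partial\mathscr K$. This function is a Green potential $-\int\log|b_\alpha|\,d\mu(\alpha)$, for a finite positive measure $\mu$ on the smaller circles. Approximating $\mu$ weakly by finite sums of point masses of weight $1/A$ gives the first condition in (15). The second follows from the minimum principle.

Put $f_1=[B^{-m}]_1$, $f_2=B^{-m}-f_1$ and
$$J=B^mf_1=1-B^mf_2 .$$
Then $J$ equals $1$ at the zeroes of $B$ in $K_1$ and $0$ at those in $K_2$. Both $J$ and $J'/B^{m-1}$ are analytic on $\overline{\mathbb D}$.

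We have $|f_1|\le\|f_1\|$ outside $\mathbb D$, and $|f_1|\le\|f_1\||B|^{-m}$ inside. Cauchy's estimate on discs of radius $c/m$ gives $\|f_1'\|\le Cm\|f_1\|$. By the maximum principle, $|J'|\le Cm\|f_1\||B|^{m-1}$ in $\mathbb D$. Integrate this along a fixed path in $\{u>t\}$ from a zero in $K_1$ to a zero in $K_2$. By (15),
$$\|f_1\|\ge c\,m^{-1}e^{A(t-\delta)m}.\tag{16}$$

We also have
$$|f_i|\le Ce^{A(1+\delta)m}\quad\text{on }\overline{\mathbb C}\setminus K_i.\tag{17}$$
Indeed, Cauchy's formula over $\partial K_1$ gives this bound for $f_1$ on $\partial K_2$. It follows for $f_2$ on $\partial K_2$, and so everywhere outside $K_2$. It then follows for $f_1$ on $\partial K_1$, and so everywhere outside $K_1$.

Set $F_1=\zeta f_1/(4\|f_1\|)$ and $F_2=-\zeta f_2/(4\|f_1\|)$, where $|\zeta|=1$ is chosen so that $F_1$ takes the value $i/4$ on $\mathbb T$. By (16) and (17),
$$\|F_1-F_2\|\le Cme^{-A(t-\delta)m},\qquad|F_i|<M:=\big\lceil Cme^{A(1-t+2\delta)m}\big\rceil\ \text{ outside }K_i .$$

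Fix an integer $k\ge1/(1-t)$ and let $E(x)=\sum_{j=0}^kx^j/j!$. By the Eneström–Kakeya theorem, $E$ has no zeroes in $\mathbb D$. Define
$$W=E(F_1/M)^M,\qquad V=\big(E(F_2/M)^M\big)^* .$$
The poles and zeroes of $W$ lie in $K_1$, and those of $V$ lie in $K_2^*$. So they are admissible factors of $W^*W$ and $V^*V$, of degree at most $n_m=kMm\deg B$. On $\mathbb T$,
$$W=e^{F_1}\big(1+O(M^{-k})\big),\qquad V=e^{\overline{F_2}}\big(1+O(M^{-k})\big).$$
For large $m$, both densities therefore lie in $\mathcal S_{n_m,0}$, and they differ by at most $Cme^{-A(t-\delta)m}$.

However, $V/W=e^{-2i\operatorname{Im}F_1}+o(1)$ on $\mathbb T$. The function $\operatorname{Im}F_1$ takes the value $1/4$ and, having mean zero, also the value $0$. Hence $\Delta(W,V)$ is bounded below by an absolute positive constant for large $m$.

Finally, $\log n_m\sim A(1-t+2\delta)m$, and $\omega_{n,0}$ is nondecreasing in $n$. This proves the assertion for every $a<(t-\delta)/(1-t+2\delta)$. Let $t\uparrow\theta$ and $\delta\downarrow0$. ∎

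## IV. Conclusions

For the classes considered here, the uniqueness theorem of [3] extends to a Lipschitz estimate, provided that a margin is imposed when the regions differ. For matrices of size at least four, a two-sided region makes the constant exponential in the degree, even at a fixed small margin. The rate depends only on the hyperbolic gap that the region leaves in $\mathscr K$.

For equal two-sided regions, perturbations of order $\sqrt n\,\rho^{2n}$ can move a $2\times2$ factor by a fixed amount, and this order is optimal. In the setting of Theorem 4, the scalar threshold is $n^{-\beta+o(1)}$.

Some questions remain open. For two different two-sided regions, Theorem 1 gives the exponential rate in $n$ and the order in $\sigma$ separately, but not the joint order. We have not determined whether the lower bounds proved for $r\ge4$ hold for $r=2,3$. Our upper bounds do not cover rank-deficient densities, or densities with poles or zeroes on $\mathbb T$.

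## References

[1] D. C. Youla, "On the factorization of rational matrices," *IRE Trans. Inform. Theory* 7, 1961.

[2] G. Baggio and A. Ferrante, "On the factorization of rational discrete-time spectral densities," arXiv:1410.0765.

[3] G. Baggio and A. Ferrante, "On minimal spectral factors with zeroes and poles lying on prescribed regions," arXiv:1506.00883.

[4] G. Baggio and A. Ferrante, "Parametrization of minimal spectral factors of discrete-time rational spectral densities," arXiv:1609.02711.

[5] L. Ephremidze, E. Shargorodsky and I. Spitkovsky, "Quantitative results on continuity of the spectral factorization mapping," arXiv:1804.00039.

[6] H. Boche and V. Pohl, "Spectral factorization for polynomial spectral densities: impact of dimension," *IEEE Trans. Inform. Theory* 53, 2007.

[7] H. Bart, I. Gohberg and M. A. Kaashoek, *Minimal Factorization of Matrix and Operator Functions*, Birkhäuser, 1979.

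[8] A. C. M. Ran and L. Rodman, "Stability of invariant maximal semidefinite subspaces. II," *Linear Algebra Appl.* 63, 1984.

[9] A. A. Gonchar and L. D. Grigoryan, "On estimates of the norm of the holomorphic component of a meromorphic function," *Mat. Sb.* 99, 1976.

[10] V. P. Havin, A. H. Nersessian and J. Ortega-Cerdà, "Uniform estimates in the Poincaré–Aronszajn theorem on the separation of singularities of analytic functions," arXiv:math/0506131.

[11] E. Fricain, A. Hartmann, W. T. Ross and D. Timotin, "An analytic approach to estimating the solutions of Bézout's polynomial identity," arXiv:2310.12734.

[12] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[13] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.
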